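\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\Y}{\mathscr Y}
\newcommand{\J}{\mathscr J}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Law}{\mathscr L}
\newcommand{\TV}{\operatorname{TV}}

\title[What Causal Deep Learning Models Can Generate]{What Causal Deep Learning Models Can Generate:\\ Wiener's Representation Problem for Mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Generative models for time series pass white noise through a causal network. We ask which stationary processes such models can reproduce for all time. The limits of causal models with uniformly fading memory turn out to be exactly the processes $X_t=f(\dots,\xi_{t-1},\xi_t)$ with $\xi$ i.i.d. Deciding which processes have this form is a problem going back to Wiener (1958). We give a criterion in terms of causal optimal transport. It shows that every absolutely regular process on a countable state space has such a representation, however slowly it mixes. On a finite state space, any non-degenerate i.i.d.\ noise of equal or greater entropy will do, which extends theorems of Sinai, Ornstein--Weiss and Propp beyond Markov chains. On any Polish space, a process whose past and future share finite information has such a representation if and only if its remote past is trivial. In the other direction, we construct a four-valued Bernoulli process and a real-valued $1$-dependent process which are not causal functions of any i.i.d.\ sequence, although their time reversals are.
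\end{abstract}

\maketitle

\noindent\textbf{MSC:} Stationary Processes (60G10), Entropy and Isomorphism in Ergodic Theory (37A35), Optimal Transportation (49Q22), Artificial Neural Networks and Deep Learning (68T07).

\section{Introduction}

Neural SDEs, reservoir systems and market generators all produce a time series by feeding white noise into a map which never looks ahead. Acciaio, Kratsios and Pammer \cite{AKP} asked whether network models can approximate general stochastic processes, and proposed the \emph{geometric hypertransformer} (GHT) as a universal causal model. Their dynamic theorem starts from a causal map with a form of fading memory. It approximates this map on a prescribed time window and allows the error to grow outside it. Later work treats infinite-dimensional state spaces \cite{GKL}, varying context lengths \cite{FHP} and generators built from controlled differential equations \cite{Berndt}, again starting from a target map.

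A stochastic process, however, is specified by its law. On a finite horizon this makes no difference, since every law can be sampled one step at a time. On an infinite horizon one must first know whether there is a causal map to approximate. We show in Theorem~\ref{thm:closure} that a stationary process is a limit of causal models with uniformly fading memory exactly when it can be realized as
\begin{equation}\label{eq:W}
X_t=f(\dots,\xi_{t-1},\xi_t),\qquad t\in\Z,\qquad (\xi_t)_{t\in\Z}\text{ i.i.d.}
\end{equation}
In that case GHTs approximate it in mean, uniformly over all time. The question of universality thus becomes Wiener's question \cite{Wiener} of which processes admit the representation \eqref{eq:W}. Informally, our main positive result reads:
\[
\mbox{\textit{Every discrete $\beta$-mixing process is a causal function of white noise.}}
\]
No Markov property, continuity or mixing rate is needed. The same holds on any Polish space when past and future share finite information. The result is close to the limit of what is true, because:
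\[
\mbox{\textit{There are Bernoulli, and even $1$-dependent, processes which no causal map generates.}}
\]

\subsection*{Earlier Work on Wiener's Problem}
By the zero--one law, \eqref{eq:W} forces the remote past of $X$ to be trivial. Rosenblatt \cite{R60} and Hanson \cite{Hanson} obtained \eqref{eq:W} for classes of Markov chains. Today it is the standing hypothesis of the theory of physical dependence \cite{Wu}, the main alternative to mixing conditions \cite{Bradley} in time series analysis.

A process satisfying \eqref{eq:W} is in particular \emph{Bernoulli}, that is, a shift-equivariant function of a two-sided i.i.d.\ sequence. There are non-Bernoulli processes with trivial remote past \cite{Ornstein,Kalikow}, so the necessary condition above is not sufficient; see \cite{R09}. This obstruction does not see the direction of time. It also says nothing about finite-valued $\beta$-mixing processes, which are Bernoulli \cite{FO}. Among $1$-dependent processes, some are known not to be functions of finitely many noise variables \cite{BGM}.

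On the positive side, Sinai \cite{Sinai} showed that a finite-valued i.i.d.\ process is a causal function of every ergodic process of equal or greater entropy. Ornstein and Weiss \cite{OW} extended this to Markov chains with positive transition probabilities, and Propp \cite{Propp} to all finite mixing Markov chains. Regeneration methods give \eqref{eq:W} for chains with infinite memory under quantitative continuity assumptions \cite{CFF}. We know of no earlier result covering all finite-valued $\beta$-mixing processes. Nor do we know an earlier finite-valued Bernoulli process, or a $1$-dependent process, for which \eqref{eq:W} fails with every noise.

Our existence proof uses Baire category on a space of joinings. This method is due to Burton and Rothstein \cite{BR} and was applied to causal codes by Propp. We combine it with the observation that total variation controls one-directional causal transport independently of the horizon. The counterexamples pass information down from the remote past through a chain of scales, in the spirit of Vershik's non-standard filtrations \cite{Vershik}. Non-standardness alone does not rule out \eqref{eq:W}, because the noise may carry advance information about $X$. We overcome this with a list-decoding argument.

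\subsection*{Organization of Paper}
Section~\ref{s:prelim} fixes the terminology. Section~\ref{s:static} treats causal transport on a finite horizon, and Section~\ref{s:dynamic} states the results on an infinite horizon. Section~\ref{s:examples} gives examples, including the two counterexamples. After a discussion in Section~\ref{s:discussion}, the proofs are collected in Section~\ref{s:proofs}.

\section{Preliminaries}\label{s:prelim}
\subsection{Background}
Throughout, $(\Y,d)$ is a Polish metric space with $d\le1$; an unbounded metric is replaced by $d\wedge1$. The process $X=(X_t)_{t\in\Z}$ is stationary and $\Y$-valued, with law $\mu$. We write $X_{a:b}=(X_a,\dots,X_b)$ and use $X_{\le t}$, $X_{>t}$ and $X_J$ similarly. Laws are denoted by $\Law$, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. Logarithms are to base $2$, $H$ is Shannon entropy, and $h$ is the entropy rate.

\subsubsection{Causal Optimal Transport}
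A coupling $(Y,X)$ of two laws on a product of $n$ Polish spaces is \emph{causal} if, for each $t$, $\Law(X_{1:t}\mid Y)$ depends only on $Y_{1:t}$; see \cite{BBLZ}. The adapted Wasserstein distance used in \cite{AKP} imposes this condition in both directions. We impose it in one direction only.

\subsubsection{Mixing Coefficients}
Dependence across a gap can be measured with the gap hidden or with the gap observed:
\begin{align*}
\beta(m)&=\TV\big(\Law(X_{\le0},X_{>m}),\ \Law(X_{\le0})\otimes\Law(X_{>m})\big),\\
\gamma(m)&=\E\,\TV\big(\Law(X_{>m}\mid X_{\le m}),\ \Law(X_{>m}\mid X_{1:m})\big).
\end{align*}
The process is \emph{absolutely regular} (also called $\beta$-mixing or weak Bernoulli) if $\beta(m)\to0$, and \emph{$1$-dependent} if $\beta(1)=0$. Its \emph{remote past} is $\bigcap_m\sigma(X_{\le-m})$. We call $X$ \emph{nonsingular} if
\[
\Law(X_{\le0},X_{>0})\ll\Law(X_{\le0})\otimes\Law(X_{>0}).
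\]
This holds whenever the mutual information $I(X_{\le0};X_{>0})$ is finite.

\subsubsection{Causal Generators and Transformers}
Unless stated otherwise, the noise $\xi$ is i.i.d.\ uniform on $[0,1]$. Every other i.i.d.\ sequence on a Polish space is a coordinatewise function of this one.

\begin{definition}[Causal Generator]
A \emph{causal generator} is a map $F(\xi)_t=f(\dots,\xi_{t-1},\xi_t)$ with $f$ Borel and $\Y$-valued. The process $X$ is \emph{causally representable} if $\mu=\Law(F(\xi))$ for some such $F$. The \emph{memory profile} of $F$ is
\[
\omega_F(m)=\inf_g\ \E\, d\big(F(\xi)_0,\,g(\xi_{1-m:0})\big),
\]
where $g$ ranges over Borel maps. A family of generators has \emph{uniformly fading memory} if $\sup_F\omega_F(m)\to0$.
\end{definition}

A \emph{step function} of the noise is one that depends on finitely many coordinates and is constant on the cells of a finite grid. Every Borel $\Y$-valued function of $\xi$ is a limit in mean of step functions. In particular, $\omega_F(m)\to0$ for each single $F$.

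As in \cite{AKP}, fix a dense set of quantized points of $\Y$ and a mixing function $\eta$, which sends a weight in the simplex $\Delta_N$ and points $y_1,\dots,y_N$ to a point of $\Y$. We assume only that $\eta$ is Borel and that $\eta(e_i,(y_1,\dots,y_N))=y_i$. A \emph{transformer generator} is
\[
F(\xi)_t=\eta\big(\Pi_{\Delta_N}\hat f(\xi_{t-m+1:t}),\,(y_1,\dots,y_N)\big),
\]
where $\hat f$ is a ReLU network, $\Pi_{\Delta_N}$ is the projection onto $\Delta_N$, and the $y_i$ are quantized points. This is a GHT whose weights do not change over time.

\section{Static Case: Causal Transport on a Finite Horizon}\label{s:static}

Our starting point is an estimate in which the horizon does not appear. The coupling behind it is a maximal agreement coupling, as in \cite{Voellering}; what matters here is that it can be run causally.

\begin{proposition}[Causal Agreement]\label{prop:agree}
Any two laws $Q,P$ on a product of $n$ Polish spaces have a causal coupling $(Y,X)$, with $Y\sim Q$ and $X\sim P$, such that
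\[
\PP(X\ne Y)\le2\sqrt{\TV(P,Q)}.
\]
If the first marginals of $P$ and $Q$ coincide, then $X_1=Y_1$ almost surely.
\end{proposition}

No such bound holds for bicausal couplings. Indeed, $n$ fair coins and $n$ coins with bias $n^{-3/4}$ are at total variation distance $O(n^{-1/4})$, yet a bicausal coupling makes them agree with probability at most $(1-n^{-3/4})^n$.

The next condition asks that the future of $X$, whatever its past, can track an independent copy without looking ahead, apart from a short initial preview.

\begin{definition}[Causal Mixing]\label{def:cm}
An \emph{$(n,\ell)$-tracking} is a coupling of $X_{\le n}$ with a copy $Y_{1:n}$ of $X_{1:n}$ such that
\begin{enumerate}[(a)]
\item $Y$ is independent of $X_{\le0}$;
\item for $1\le t\le n$, $\Law(X_{\le t}\mid Y)$ depends only on $Y_{1:t\vee\ell}$.
\end{enumerate}
Its \emph{cost} is $\frac1n\sum_{t=1}^n\E\, d(X_t,Y_t)$. The process is \emph{causally mixing} if, for every $\varepsilon>0$, there is an $(n,\ell)$-tracking with $1\le\ell\le\varepsilon n$ and cost at most $\varepsilon$.
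\end{definition}

Without (b), this is Ornstein's very weak Bernoulli condition \cite{Ornstein}.

\begin{proposition}[Sufficient Conditions for Causal Mixing]\label{prop:suff}\
\begin{enumerate}[(i)]
\item If $\beta(m)\to0$ and $\gamma(m)\to0$, then $X$ is causally mixing. More precisely, for every $m\ge1$ and $n>2m$ there is an $(n,2m)$-tracking of cost at most $2m/n+2\sqrt{\beta(m)+2\gamma(m)}$.
\item If $X$ is nonsingular, then $\gamma(m)\to0$. If in addition its remote past is trivial, then $\beta(m)\to0$.
\item If $\Y$ is countable and $\beta(m)\to0$, then $X$ is nonsingular.
\end{enumerate}
\end{proposition}

\section{Dynamic Case -- Universal Generation of Stationary Processes}\label{s:dynamic}

\subsection{Limits of Causal Models}

\begin{theorem}[The Reach of Causal Models]\label{thm:closure}
The following are equivalent.
\begin{enumerate}[(i)]
\item $X$ is causally representable.
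\item $X$ can be realized on the probability space of $\xi$ so that, for some transformer generators $F_i$,
\[
\lim_{i\to\infty}\ \sup_{t\in\Z}\ \E\, d\big(X_t,F_i(\xi)_t\big)=0.
\]
\item $\mu$ is the weak limit of the output laws of a sequence of causal generators with uniformly fading memory.
\item $X$ is the first component of a stationary causally mixing process $(X_t,X'_t)_{t\in\Z}$ with values in a product of $\Y$ and a Polish space.
\end{enumerate}
\end{theorem}

Condition (iii) places no restriction on the architecture or size of the models. So transformers already generate everything that any class of models with uniformly fading memory can.

\subsection{Main Result -- Mixing Processes are Causally Representable}
Let $\nu$ be the uniform law on $[0,1]$ or a non-degenerate law on a finite set. A \emph{causal joining} is a stationary law of a pair $(\xi,X)$ under which $X\sim\mu$ and each $\xi_t$ has law $\nu$ and is independent of $(\xi,X)_{<t}$. Let $\J$ be the set of causal joinings, with the weak topology.

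\begin{theorem}[Causal Representation]\label{thm:main}
If $X$ is causally mixing, then it is causally representable. Moreover, for uniform $\nu$, the joinings of the form $\Law(\xi,F(\xi))$, with $F$ a causal generator, form a dense $G_\delta$ subset of $\J$.
\end{theorem}

The second assertion is a stationary counterpart of the finite-horizon density theorem of \cite{BL}. Together with Proposition~\ref{prop:suff} and the zero--one law, the theorem gives the following.

\begin{corollary}\label{cor:main}\
\begin{enumerate}[(i)]
\item Every absolutely regular process on a countable state space is causally representable.
\item On any Polish space, a nonsingular process is causally representable if and only if its remote past is trivial.
\item On any Polish space, an absolutely regular process with $\gamma(m)\to0$ is causally representable.
\end{enumerate}
\end{corollary}

On a finite state space we also determine how much noise is needed.

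\begin{theorem}[Optimal Noise Entropy]\label{thm:entropy}
Let $X$ be finite-valued and absolutely regular, and let $\nu$ be a non-degenerate law on a finite set. Then \eqref{eq:W} can be achieved with $\xi_t\sim\nu$ if and only if $H(\nu)\ge h(\mu)$.
\end{theorem}

Composing with Sinai's theorem, quoted in the introduction, shows that $X$ is a causal function of every finite-valued ergodic process of equal or greater entropy. For Markov chains this is Propp's theorem.

\subsection{Main Result -- Causal Models are not Universal}

\begin{theorem}[Processes Which Can Only Be Generated Backwards]\label{thm:counter}
There exist
\begin{enumerate}[(i)]
\item a Bernoulli process with four values, and
\item a stationary $1$-dependent process with values in $[0,1]$,
\end{enumerate}
which are not causally representable. In both cases the reversed process $(X_{-t})_{t\in\Z}$ is causally representable.
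\end{theorem}

Thus, in Corollary~\ref{cor:main}(i), absolute regularity cannot be weakened to the Bernoulli property. Nor can countability be traded for a fast mixing rate. By Theorem~\ref{thm:closure}, the failure is also an approximation lower bound: for every sequence $\omega(m)\to0$, each of the two laws has a weak neighbourhood containing the output law of no generator with $\omega_F\le\omega$.

\section{Examples}\label{s:examples}

\subsection{An Example of a Causally Representable Process}

\begin{example}[Next-Token Models with Infinite Context]
Let $\Y$ be finite, and let $X$ have transition probabilities $p(y\mid x_{\le0})\ge c>0$. Let $v_m$ be the largest change in $p(y\mid\cdot)$ between two pasts which share their last $m$ symbols, and assume that $\sum_mv_m^2<\infty$. The chain rule and the $\chi^2$ bound on relative entropy give
\[
I(X_{\le0};X_{>0})\le |\Y|\,c^{-1}\sum_{m\ge0}v_m^2<\infty .
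\]
The process is Bernoulli by \cite{JOP}, so its remote past is trivial, and Corollary~\ref{cor:main}(ii) applies. This includes $v_m\asymp m^{-a}$ with $\frac12<a<1$, which lies outside the regeneration condition of \cite{CFF}.
\end{example}

\subsection{Examples of Processes Which are not Causally Representable}
Both examples use a family of hash functions. For $k\ge1$, put
\[
n_k=4^k,\qquad b_k=k^3,\qquad K_k=\lceil2n_k/b_k\rceil .
\]
Let $s_0=0$ and $s_k=s_{k-1}-n_k$. The intervals $J_k=\{s_k+1,\dots,s_{k-1}\}$ have length $n_k$ and tile the non-positive integers, and $|s_k|\le\frac43n_k$. Juxtaposition denotes concatenation of words, and $\oplus$ is bitwise addition.

\begin{lemma}[Hash Functions]\label{lem:hash}
There are maps $\phi_k:\{0,1\}^{6n_k}\to\{0,1\}^{b_k}$ with the following property for all large $k$. Let $n_k/2\le j\le n_k$, let $a_1,\dots,a_{K_k}\in\{0,1\}^{6n_k-j}$ be distinct, and let $c_1,\dots,c_{K_k}\in\{0,1\}^{b_k}$. Then fewer than $8n_k$ words $x\in\{0,1\}^j$ satisfy $\phi_k(a_ix)=c_i$ for all $i$.
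\end{lemma}

In both examples, $(Z_t)_{t\in\Z}$ is a sequence of independent fair bits.

\begin{example}[Checksums Announced in Advance]\label{ex:finite}
Let $(\Lambda_t)$ be i.i.d.\ and independent of $Z$, with $\PP(\Lambda_t=k)=2^{-k}$ for $k\ge1$. A time $t$ with level $\Lambda_t=k$ writes the word $\phi_k(Z_{t+1:t+6n_k})$ on the positions $t-b_k+1,\dots,t$. Every position $u$ has at least one writer, and almost surely finitely many, since $\sum_k2^{-k}b_k<\infty$. Let $C_u$ be the bit written at $u$ by the writer of highest level, with ties going to the latest writer. Set
\[
X_t=(Z_t,C_t)\in\{0,1\}^2 .
\]
\end{example}

\begin{example}[Checksums Split into Shares]\label{ex:real}
For each origin $o\in\Z$ and each $k\ge3$, we introduce a \emph{check} with window $o+(J_{k+1}\cup J_k)$. It has one \emph{share} $R^{o,k}_t\in\{0,1\}^{b_k}$ at each time $t$ of its window. All shares except the first of each check are independent, uniform, and independent of $Z$. We call these shares and the $Z_t$ the \emph{free variables}. Put
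\[
T^o_k=\bigoplus_{t\in o+J_k}R_t^{o,k},\qquad W^o_k=(Z_{o+J_k},T^o_k).
\]
These involve only free variables. The first share of each check is defined by
\begin{equation}\label{eq:shares}
\bigoplus_{t\in o+(J_{k+1}\cup J_k)}R^{o,k}_t=\phi_k\big(0\cdots0\;W^o_{k+1}\;Z_{o+J_k}\big).
\end{equation}
Padding with zeros is possible because $n_{k+1}+b_{k+1}\le5n_k$ for $k\ge3$. Set
\[
X_t=\Big(Z_t,\ \big(R_t^{t-u,k}\big)_{k\ge3,\ u\in J_{k+1}\cup J_k}\Big).
\]
This stationary process takes values in a Cantor space, which we embed in $[0,1]$.
\end{example}

\section{Discussion}\label{s:discussion}

Uniformity of the memory matters in Theorem~\ref{thm:closure}(iii). Every Bernoulli process can be approximated by truncating a two-sided code and delaying the noise. Theorem~\ref{thm:counter} shows that for some processes every approximation scheme must, like this one, rely on ever older noise as the accuracy improves.

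Our positive results are qualitative. They measure error in mean, and the category argument gives no bound on the memory profile or on the network size. Such bounds in terms of $\beta$ and $\gamma$ would be of interest. Also, Theorem~\ref{thm:closure}(iv) allows an enlargement of the state space; we do not obtain a transport condition on $\mu$ alone that is both necessary and sufficient.

\section{Proofs}\label{s:proofs}

\subsection{Proofs for the Static Case}

\begin{proof}[Proof of Proposition~\ref{prop:agree}]
Let $P_t,Q_t$ be the marginals on the first $t$ coordinates, and let $L_t\in[0,\infty]$ be the ratio of their densities with respect to $P_t+Q_t$. Put
\[
w_t=\min\{1,L_1,\dots,L_t\},\qquad R_t=P_t-w_tQ_t\ge0 .
\]
Take $Y\sim Q$ and an independent uniform variable $U$. If $U\le w_t(Y_{1:t})$, set $X_t=Y_t$. Otherwise, use fresh randomness to draw $X_t$ from the conditional law of the last coordinate under $R_t$, given that the earlier ones equal $X_{1:t-1}$. This coupling is causal.

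Suppose inductively that $X_{1:t-1}\sim P_{t-1}$. On $\{U\le w_t\}$ we have $X_{1:t}=Y_{1:t}$, so this event contributes $w_tQ_t$ to the law of $X_{1:t}$. By subtraction, the law of $X_{1:t-1}$ on the complement is the corresponding marginal of $R_t$. The complement therefore contributes $R_t$, and $X_{1:t}\sim P_t$.

For $0<x<1$, let $B=\{w_n\le1-x\}$. Splitting $B$ according to the first $t$ with $L_t\le1-x$ gives $P(B)\le(1-x)Q(B)$. Hence $Q(B)\le\TV(P,Q)/x$ and
\[
\PP(X\neq Y)\le1-\E_Qw_n\le x+\TV(P,Q)/x .
\]
Optimizing over $x$ gives the bound. If $P_1=Q_1$, then $w_1=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
(i) Berbee's lemma \cite{Berbee} states that, for random elements $V,V'$ of Polish spaces, there is a copy of $V'$ which is independent of $V$ and differs from $V'$ with probability $\TV(\Law(V,V'),\Law(V)\otimes\Law(V'))$. It gives a copy $Y_{m+1:2m}$ of $X_{m+1:2m}$ which is independent of $X_{\le0}$ and equals $X_{m+1:2m}$ with probability at least $1-\beta(m)$. Complete it with fresh randomness to a copy $Y_{1:2m}$ of $X_{1:2m}$, and put $G=(X_{\le2m},Y_{1:2m})$.

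Let $P$ be the law of $G$ followed by $n-2m$ symbols drawn from their $\mu$-conditional law given $X_{\le2m}$. Define $Q$ in the same way, conditioning on $Y_{1:2m}$ instead. Compare each conditional law with the one that uses only the last $m$ symbols of its condition. The first comparison costs at most $\gamma(m)$ on average by stationarity, and so does the second by convexity of $\TV$. Therefore
\[
\TV(P,Q)\le\beta(m)+2\gamma(m).
\]
Apply Proposition~\ref{prop:agree} with $G$ as the common first coordinate. Under $Q$, the continuation of $Y$ is conditionally independent of $X_{\le2m}$ given $Y_{1:2m}$. The result is thus an $(n,2m)$-tracking, and its cost is as claimed.

(ii) Let $R$ be the product of the laws of $X_{\le0}$ and $X_{>0}$, let $L=d\mu/dR$, and let $L_m=\E_R[L\mid X_{\le m}]$. Under $L_mR$, the variable $X_{\le m}$ has its true law, and the conditional law of $X_{>m}$ is $\Law(X_{>m}\mid X_{1:m})$. Hence $\gamma(m)=\frac12\|L-L_m\|_{L^1(R)}\to0$. By stationarity,
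\[
\beta(m)=\tfrac12\big\|\E_R[L\mid X_{\le-m},X_{>0}]-1\big\|_{L^1(R)} .
\]
Suppose that the remote past is trivial. For almost every fixed future, the conditional expectation is a reverse martingale in the past, and it converges in $L^1$ to its mean, which is $1$. Dominated convergence gives $\beta(m)\to0$.

(iii) Let $D$ be an $R$-null set, and write paths as $(a,v,z)=(X_{\le0},X_{1:m},X_{>m})$. Let $D'$ consist of the pairs $(a,z)$ for which some $v$ satisfies $(a,v,z)\in D$ and $\PP(X_{1:m}=v\mid X_{>m}=z)>0$. There are countably many $v$, so $D'$ is null for $\Law(X_{\le0})\otimes\Law(X_{>m})$. Therefore $\mu(D)\le\PP((X_{\le0},X_{>m})\in D')\le\beta(m)\to0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:entropy}}
The set $\J$ contains the product joining. It is weakly closed, because independence can be tested on products of bounded continuous functions. Hence it is a non-empty Baire space. For $\lambda\in\J$, define
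\[
e(\lambda)=\inf_g\ \E_\lambda\, d(X_0,g(\xi)),
\]
the infimum being over Borel functions of the whole noise sequence. It suffices to use step functions, which are almost everywhere continuous under the fixed law of $\xi$. So $e$ is upper semicontinuous.

If $e(\lambda)=0$, then $\Law(X_0\mid\xi)$ is a Dirac mass. It equals $\Law(X_0\mid\xi_{\le0})$, because $\xi_{>0}$ is independent of $(\xi_{\le0},X_0)$. Thus $e(\lambda)=0$ exactly when \eqref{eq:W} holds under $\lambda$. By Baire's theorem, it is enough to show that each open set $\{e<\varepsilon\}$ is dense in $\J$.

An \emph{$n$-block coupling} is a law $\pi$ of $(\xi_{1:n},X_{\le n})$ under which $X_{\le n}$ has its $\mu$-law and each $\xi_t$ has law $\nu$ and is independent of $(\xi_{1:t-1},X_{<t})$. Put
\[
e(\pi)=\frac1n\sum_{t=1}^n\inf_g\ \E_\pi\, d(X_t,g(\xi_{1:n})).
\]
We say that a sequence of random finite paths, of lengths tending to infinity, \emph{converges locally} to $\lambda$ if the following holds for each $w$: the law of $w$ consecutive terms, starting at a uniformly chosen position, converges weakly to the corresponding marginal of $\lambda$.

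\begin{lemma}[Tiling]\label{lem:tile}
Let $\pi_i$ be block couplings whose paths $(\xi,X)_{1:n}$ converge locally to $\lambda\in\J$. Then there are $\lambda_i\in\J$ with $\lambda_i\to\lambda$ and $e(\lambda_i)\le e(\pi_i)+o(1)$. If $\mu$ is ergodic, so are the $\lambda_i$.
\end{lemma}

\begin{proof}
Fix a set $A$ with $0<\nu(A)<1$, and let $\pi$ be an $n$-block coupling. Let $S$ be the stationary Markov chain on $\{0,\dots,n\}$ which moves from $0$ to $1$ with probability $\nu(A)$, otherwise stays at $0$, and moves deterministically along $1\to2\to\dots\to n\to0$. It is mixing, and $\PP(S_0=0)=1/(1+n\nu(A))$. Take $X\sim\mu$ independent of $S$. Given $(S,X)$, make the following draws independently.
\begin{itemize}
\item If $S_{s+1:s+n}=(1,\dots,n)$, draw $\xi_{s+1:s+n}$ from the $\pi$-conditional law of the noise, given the path $X_{\le s+n}$ shifted by $s$.
\item If $S_t=0$, draw $\xi_t$ from $\nu(\cdot\mid A)$ when $S_{t+1}=1$, and from $\nu(\cdot\mid A^c)$ otherwise.
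\end{itemize}
The law $\lambda'$ of $(\xi,X)$ is stationary. It is a factor of the product of $\mu$ with a mixing system, so it is ergodic if $\mu$ is.

We claim that $\xi_t$ has law $\nu$ given $(S_{\le t},\xi_{<t},X_{<t})$. On $\{S_t=0\}$, the earlier noise was drawn using only $S_{\le t}$ and $X$. So the next transition of $S$ still has its original probabilities, and the mixture defining $\xi_t$ is $\nu$. On $\{S_t=i\}$ with $i\ge1$, put $s=t-i$ and condition on $S_{\le t}$. Then $(\xi_{s+1:s+n},X_{\le s+n})$ has the shifted law $\pi$, and $\xi_{\le s}$ is conditionally independent of this pair given $X_{\le s}$. The claim now follows from the definition of a block coupling. Hence $\lambda'\in\J$.

The state $S_{t+1}$ is a function of $(S_t,\xi_t)$, and any $n$ consecutive noise symbols outside $A$ force the chain to $0$. So $S$ is almost surely a function of $\xi$, which gives $e(\lambda')\le e(\pi)+\PP(S_0=0)$. Finally, a window of length $w$ lies within one block with probability $1-O(w/n)$, and its position in the block is then uniform. This proves the convergence.
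\end{proof}

\begin{lemma}[Following a Simulated Path]\label{lem:follow}
Let $\lambda\in\J$. Consider a sequence of triples $(r,\ell,n)$ of positive integers with $(r+\ell)/n\to0$, for which there are $(n,\ell)$-trackings with costs tending to $0$. Suppose that for each triple there is a pair $(\xi_{1-r:n},Y_{1:n})$ such that
\begin{enumerate}[(a)]
\item $\xi$ is i.i.d.\ with law $\nu$, and $Y$ has the law of $X_{1:n}$;
\item for $0\le t\le n$, $\Law(Y_{1:t\vee\ell}\mid\xi)$ depends only on $\xi_{1-r:t}$;
\item $Y$ equals a function of $\xi$ with probability tending to $1$;
\item $(\xi,Y)_{1:n}$ converges locally to $\lambda$.
\end{enumerate}
Then $\lambda$ lies in the closure of $\{e<\varepsilon\}$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Given $Y$, draw $X_{\le n}$ according to the tracking, conditionally independently of $\xi$. Then $X_{\le0}$ is independent of $\xi$. For $t\ge1$, Definition~\ref{def:cm}(b) and hypothesis (b) show that $\Law(X_{\le t}\mid\xi)$ depends only on $\xi_{1-r:t}$. After a shift by $r$, we therefore have an $(r+n)$-block coupling $\pi$. Since the tracking costs and $r/n$ tend to $0$, (c) gives $e(\pi)\to0$ and (d) gives local convergence to $\lambda$. Apply Lemma~\ref{lem:tile}.
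\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda\in\J$, take $(n,\ell)$ from Definition~\ref{def:cm} with $\varepsilon\to0$, and let $r=1$. Split $\xi_0$ into independent uniform variables $U,U_{\ell+1},\dots,U_n$. Use $U$ to sample $(\tilde\xi,Y)_{1:\ell}$ from $\lambda$. For $t>\ell$, put $\tilde\xi_t=\xi_t$, and use $U_t$ to sample $Y_t$ from its $\lambda$-conditional law given $(\tilde\xi_{1:t},Y_{1:t-1})$. Because $\lambda$ is causal, $(\tilde\xi,Y)_{1:n}$ is distributed according to $\lambda$. Moreover, $Y_{1:t\vee\ell}$ is a function of $\xi_{0:t}$, and $\tilde\xi$ differs from $\xi$ only in the first $\ell$ places. All hypotheses of Lemma~\ref{lem:follow} hold.
\end{proof}

With finite noise, one symbol cannot supply all the auxiliary randomness. We instead recycle randomness from block to block, a familiar device in information theory, using a form of the interval algorithm of \cite{HH}.

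\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Necessity holds because factors do not increase entropy. Assume that $H(\nu)\ge h(\mu)$. Absolute regularity implies that $\mu$ is ergodic. Applying Lemma~\ref{lem:tile} to the restrictions of any given joining shows that ergodic joinings are dense in $\J$. So it suffices to verify the hypotheses of Lemma~\ref{lem:follow} for ergodic $\lambda$.

\medskip\noindent\textbf{Step 1 -- Sampling and Extraction.}
Let $V$ and $G$ be finite-valued, and write $p(V\mid G)$ for the conditional probability of the realized value. Given $G$, partition $[0,1)$ into intervals of lengths $p(v\mid G)$, one for each value $v$. A uniform point $U$ of the interval of $V$ is uniform on $[0,1)$ and independent of $G$. Along any sequence of such pairs and of integers $k$, we obtain two facts.

\emph{Sampling.} If $2^kp(V\mid G)\to\infty$ in probability, then $k$ fair bits, read as a dyadic point, sample $V$ given $G$ with total variation error $o(1)$. Indeed, truncating $U$ to $k$ digits moves it out of its interval with probability at most $\E\min\{1,2^{-k}/p(V\mid G)\}$.

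\emph{Extraction.} If $2^kp(V\mid G)\to0$ in probability, then the first $k$ digits of the left endpoint of the interval of $V$ are, up to total variation error $o(1)$, fair bits independent of $G$. Indeed, they are the digits of $U$ unless the interval contains a multiple of $2^{-k}$. For every $x>0$, this has probability at most $x+\PP(2^kp(V\mid G)>x)$.

\medskip\noindent\textbf{Step 2 -- Information in One Block.}
Fix $q\ge2$, put $n=qm$, and let $m\to\infty$. For $1\le i<q$, let $G=X_{1:im}$, and let $u$ and $x$ be the values of $\xi$ and $X$ on the next block of $m$ times. Under $\lambda$, in probability,
\begin{equation}\label{eq:smb}
-\tfrac1m\log p(u,x\mid G)\to h(\lambda),\qquad -\tfrac1m\log p(x\mid G)\to h(\mu).
\end{equation}
Without the conditioning, this is the Shannon--McMillan theorem. Conditioning changes each logarithm by an information density. The negative part of this density has bounded mean. Its mean is at most the mutual information between $(\xi,X)_{1:im}$ and the next block, which is $o(m)$ because the entropy rate exists. So the change is $o(m)$ in $L^1$, which proves \eqref{eq:smb}.

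Put $a=h(\lambda)-H(\nu)\in[0,\log|\Y|]$. Since $u$ is independent of $G$ and $h(\lambda)-h(\mu)\ge a$, it follows that, in probability,
\[
p(x\mid G,u)=2^{-m(a+o(1))},\qquad p(u\mid G,x)\le2^{-m(a+o(1))}.
\]
Thus $k=\lceil m(a+1/q)\rceil$ fair bits suffice to sample $x$ given $(G,u)$. Afterwards, $k'=\max\{0,\lfloor m(a-1/q)\rfloor\}$ almost fair bits, almost independent of $(G,x)$, can be extracted from $u$.

For the sampling, order the intervals lexicographically. By causality of $\lambda$, the conditional probability of a prefix of $x$ depends only on $G$ and on the prefix of $u$ of the same length. So the sampler produces each symbol without reading later noise.

\medskip\noindent\textbf{Step 3 -- Chaining the Blocks.}
Start with a reserve of fair bits. Use $\lceil m(\log|\Y|+1)\rceil$ of them to sample a first block $Y'_{1:m}$ from $\mu$. Sample the second block as in Step 2, with $k$ reserve bits. For each later block, use the $k'$ bits extracted from the previous one together with $k-k'\le2m/q+2$ new reserve bits. By induction on $i$, the joint law of $Y'_{1:im}$, the bits for the next block and the unused reserve is within $o(1)$, in total variation, of the product of $\Law(X_{1:im})$ with a uniform law. On each block after the first, $(\xi,Y')$ is within $o(1)$ of its $\lambda$-law.

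The reserve contains $O(m)$ bits, with a constant independent of $q$. By Step 1 and the law of large numbers, it can be extracted from $\xi_{1-r:0}$ with $r\le Cm$, where $C$ depends only on $\nu$ and $|\Y|$. Then $Y'_{1:t\vee m}$ is a function of $\xi_{1-r:t}$.

Apply Proposition~\ref{prop:agree}, with the first block as first coordinate, to pass causally from $Y'$ to an exact copy $Y$ of $X_{1:n}$ with $\PP(Y\ne Y')=o(1)$. By Proposition~\ref{prop:suff}, there are $(n,m)$-trackings of cost $o(1)$. Finally, let $q\to\infty$, choosing $m$ large enough for each $q$. The hypotheses of Lemma~\ref{lem:follow} hold with $\ell=m$, since $(r+\ell)/n\le(C+1)/q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closure}}
We use Hoover's representation theorem \cite[Theorem 7.22]{Kallenberg}. Let $A$ be a random array with values in a Polish space, indexed by the finite sequences of distinct integers, whose law is invariant under permutations of the integers. Then $A$ can be realized as
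\[
A(i_1,\dots,i_m)=\psi_m\big((U_{\{i_a:\,a\in I\}})_{I\subseteq\{1,\dots,m\}}\big),
\]
with Borel maps $\psi_m$ and i.i.d.\ uniform variables $U_I$ indexed by the finite subsets of $\Z$.

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
(i)$\Rightarrow$(ii). Approximate $f$ in mean by a step function whose values $y_1,\dots,y_N$ are quantized points. Shrink every cell of the grid slightly. A sum of piecewise linear bumps gives a ReLU network equal to $e_i$ on each shrunken cell with value $y_i$. The resulting transformer agrees with the step function outside a set of arbitrarily small probability. By stationarity, the mean error does not depend on $t$.

(ii)$\Rightarrow$(iii). The variables $F_i(\xi)_0$ are Cauchy in mean, and $|\omega_{F_i}(m)-\omega_{F_j}(m)|\le\E\, d(F_i(\xi)_0,F_j(\xi)_0)$. So the profiles tend to $0$ uniformly.

(iii)$\Rightarrow$(i). The distances to a dense sequence embed $\Y$ as a Borel subset of the Hilbert cube, by a map which is $1$-Lipschitz for the usual weighted metric. We may therefore assume that $\Y$ is compact. Choose $\omega(m)\to0$ and maps $g_{i,m}$ with $\E\, d(F_i(\xi)_0,g_{i,m}(\xi_{1-m:0}))\le\omega(m)$ for all $i$ and $m$. The arrays
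\[
A_i(t_1,\dots,t_m)=g_{i,m}(\xi_{t_1},\dots,\xi_{t_m})
\]
are exchangeable. Let $A$ be a subsequential limit in law, realized as in Hoover's theorem, and put $X^m_t=A(t-m+1,\dots,t)$. Passing to the limit shows that $X^m$ is $m$-dependent, that $\Law(X^m)\to\mu$, and that
\[
\E\, d(X^m_0,X_0^{m'})\le\omega(m)+\omega(m').
\]
So $X^m_0$ converges almost surely along a subsequence.

Each $X^m$ is ergodic, and it is stationary given $U_\emptyset$. Its conditional law given $U_\emptyset$ therefore equals its law almost surely. We may thus fix a value of $U_\emptyset$ which preserves all these laws and the almost sure convergence. The limit process then has law $\mu$. It is a causal function of the i.i.d.\ sequence $\zeta_t=(U_{t+I})_{\max I=0}$.

(i)$\Rightarrow$(iv). Take $X'_t=\xi_t$, and let $\xi'$ be an independent noise. The path $Y_t=(f(\xi'_{\le0},\xi_{1:t}),\xi_t)$ gives an $(n,1)$-tracking of $(X,X')$ of cost at most $\frac2n\sum_{t=1}^n\omega_F(t)$, which tends to $0$.

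(iv)$\Rightarrow$(i). Apply Theorem~\ref{thm:main} to $(X,X')$.
\end{proof}

\subsection{Proofs for the Counterexamples}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Drop the index $k$, and choose $\phi$ uniformly at random. Fix $j$ and the $a_i,c_i$. Each word $x$ is a solution with probability $2^{-Kb}\le2^{-2n}$, independently of the others. So there are $8n$ or more solutions with probability at most $(2^n2^{-2n})^{8n}=2^{-8n^2}$. For large $k$ we have $K,b\le n$, and there are at most $n2^{7n^2}$ choices of $j$ and the $a_i,c_i$. A union bound concludes the proof.
\end{proof}

Both examples are handled by the next lemma. The idea is to reveal the noise after time $-m$, which leaves the distant blocks $J_k$ uncertain. A checksum ties $J_{k+1}$ to $J_k$, and it is fixed before the noise on $J_k$ arrives. A likely value of the block $J_k$ is then compatible with only a small part of the uncertainty about $J_{k+1}$. So the uncertainty descends through the scales and reaches a fixed block, whatever the value of $m$.

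\begin{lemma}[Obstruction]\label{lem:obstruction}
Let $X$ be stationary, with a component $Z$ consisting of independent fair bits. Suppose that, for all large $k$ and all $n_k/2\le j\le n_k$, there are
\begin{enumerate}[(a)]
\item a finite-valued function $W_k$ of $X_{\le s_{k-1}}$, which determines $Z_{J_k}$ and a word $T_k\in\{0,1\}^{b_k}$;
\item functions $A_{k,j}\in\{0,1\}^{6n_k-j}$ and $B_{k,j}\in\{0,1\}^{b_k}$ of $X_{\le s_k}$, such that $A_{k,j}$ determines $W_{k+1}$.
\end{enumerate}
Suppose also that almost surely, for all large $k$, there is such a $j$ with
\begin{equation}\label{eq:check}
\phi_k\big(A_{k,j}\,Z_{s_k+1:s_k+j}\big)=B_{k,j}\oplus T_k .
\end{equation}
Then $X$ is not causally representable.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:W} holds. Choose $M$ and bits $\hat Z_t=g(\xi_{t-M:t})$ with $\PP(\hat Z_t\neq Z_t)<1/100$. Let $E_k$ be the event that \eqref{eq:check} holds for some $j$, and that $Z$ and $\hat Z$ differ at no more than $n_k/75$ times in $\{s_k+1,\dots,0\}$. By the ergodic theorem, almost surely $E_k$ holds for all large $k$.

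Fix $m$, and let $\mathcal G=\sigma(\xi_{>-m})$ and $p_k=2^{-3k^2}$. Call a value $w$ of $W_k$ \emph{light} if $\PP(W_k=w\mid\mathcal G)\le p_k$, and \emph{heavy} otherwise. We will show that, for all $k$ above a threshold independent of $m$,
\begin{equation}\label{eq:descent}
\PP\big(E_k,\ W_{k+1}\text{ light},\ W_k\text{ heavy}\big)\le2\cdot4^{-k}.
\end{equation}
Write $n,b,K$ for $n_k,b_k,K_k$.

\medskip\noindent\textbf{Step 1 -- Few Words Fit Many Pasts.}
Let $\rho_j$ be the conditional law of $(A_{k,j},B_{k,j})$ given $\mathcal G$, restricted to the event that $W_{k+1}$ is light. By (b), each value of the first coordinate has $\rho_j$-mass at most $p_{k+1}$. Also, $\rho_j$ is a function of the noise at times in $(-m,s_k]$, because $(A_{k,j},B_{k,j})$ is a function of $\xi_{\le s_k}$. This is the essential use of causality.

Let $\Sigma_j$ be the set of words $x\in\{0,1\}^j$ such that, for some $\tau\in\{0,1\}^b$,
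\[
\rho_j\{(a,c):\ \phi_k(ax)=c\oplus\tau\}>2Kp_{k+1}.
\]
For such $x$ and $\tau$, consider the $K$-tuples $(a_i,c_i)_{i\le K}$ from the displayed set with distinct $a_i$. Choosing the entries one at a time shows that their $\rho_j^{\otimes K}$-mass is at least $p_{k+1}^K$. For fixed $\tau$, Lemma~\ref{lem:hash} shows that each tuple arises from fewer than $8n$ words $x$. Hence
\[
|\Sigma_j|\le2^b\cdot8n\cdot p_{k+1}^{-K}=2^{O(n/k)},
\]
with an absolute constant.

\medskip\noindent\textbf{Step 2 -- Fresh Noise Avoids These Words.}
Place the words of $\Sigma_j$ on the times $s_k+1,\dots,s_k+j$, and let $I=\{s_k+M+1,\dots,s_k+n/2\}$. Let $D_k$ be the event that some word of $\bigcup_j\Sigma_j$ differs from $\hat Z$ at no more than $n/75$ times in $I$.

For a fixed word, the number of differences on $I$ has mean at least $0.49|I|\ge n/5$ when $k$ is large. It is a function of $n/2$ noise variables, each of which can change it by at most $M+1$. By the bounded differences inequality, it is at most $n/75$ with probability at most $\exp(-n/(9(M+1)^2))$.

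Now $\hat Z_I$ is a function of $\xi_{>s_k}$, so it is independent of the sets $\Sigma_j$. Therefore, for large $k$,
\[
\PP(D_k)\le n\,2^{O(n/k)}\exp\Big(-\frac{n}{9(M+1)^2}\Big)\le4^{-k}.
\]

\medskip\noindent\textbf{Step 3 -- Uncertainty Descends One Scale.}
A value $w$ of $W_k$ determines a word $x(w)$ on $J_k$ and a value $\tau(w)$ of $T_k$. Let $\mathcal H$ be the set of heavy values $w$ with $x(w)_{1:j}\notin\Sigma_j$ for every $j$. This set is $\mathcal G$-measurable and has at most $1/p_k$ elements.

On the event in \eqref{eq:descent} and outside $D_k$, we have $W_k\in\mathcal H$. So $W_{k+1}$ is light and, for some $w\in\mathcal H$ and some $j$,
\[
\phi_k\big(A_{k,j}\,x(w)_{1:j}\big)=B_{k,j}\oplus\tau(w).
\]
For each pair $(w,j)$, this has conditional probability at most $2Kp_{k+1}$ given $\mathcal G$, by the definition of $\Sigma_j$. The total is at most
\[
p_k^{-1}\cdot n\cdot2Kp_{k+1}\le2\cdot16^k\cdot2^{-6k-3}\le4^{-k}.
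\]
Together with Step 2, this proves \eqref{eq:descent}.

\medskip\noindent\textbf{Step 4 -- Conclusion.}
Choose $k_0$ above the threshold, independently of $m$, with $\PP(\bigcap_{k\ge k_0}E_k)\ge\frac34$ and $\sum_{k\ge k_0}2\cdot4^{-k}\le\frac14$. If $s_{k-1}\le-m$, then $W_k$ is independent of $\mathcal G$. Its atoms have mass at most $2^{-n_k}\le p_k$, so it is light. Thus, if $W_{k_0}$ is heavy, there is some $k\ge k_0$ with $W_k$ heavy and $W_{k+1}$ light. By \eqref{eq:descent},
\[
\PP(W_{k_0}\text{ heavy})\le\tfrac12\qquad\text{for every }m .
\]
But $W_{k_0}$ is a finite-valued function of $\xi$. By martingale convergence, the conditional probability of its realized value tends to $1$ as $m\to\infty$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
(i) In Example~\ref{ex:finite}, $X_u$ is a function of the i.i.d.\ variables $(Z_t,\Lambda_t)_{t\ge u}$. So $X$ is Bernoulli and its reversal is causally representable. Put $t_{k,j}=s_k+j-6n_k$, and take
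\[
W_k=Z_{J_k},\qquad T_k=0,\qquad A_{k,j}=Z_{t_{k,j}+1:s_k},\qquad B_{k,j}=C_{t_{k,j}-b_k+1:t_{k,j}} .
\]
The word $A_{k,j}$ has length at least $5n_k$, so it ends with $W_{k+1}$. Equation \eqref{eq:check} holds if $t_{k,j}$ has level $k$ and no other writer of level at least $k$ overlaps its word.

The probability that none of the times $t_{k,j}$ has level $k$ is at most $\exp(-2^{k-1})$. Otherwise, condition on the first one that does. The remaining levels are then independent, and each equals $i$ with probability at most $2^{1-i}$. For $i\ge k$, at most $2b_i$ times could overlap the word if they had level $i$. The probability that \eqref{eq:check} fails for all $j$ is therefore at most
\[
\exp(-2^{k-1})+4\sum_{i\ge k}2^{-i}b_i .
\]
This is summable in $k$. The Borel--Cantelli lemma and Lemma~\ref{lem:obstruction} show that $X$ is not causally representable.

(ii) In Example~\ref{ex:real}, the free variables, grouped by time, form an i.i.d.\ sequence. Each $X_t$ is a function of those at times $\ge t$, so the reversal is causally representable. Take $W_k=W^0_k$ and $T_k=T_k^0$. Let $A_{k,j}$ be $W_{k+1}$ padded on the left with zeros, and let $B_{k,j}=\bigoplus_{t\in J_{k+1}}R_t^{0,k}$. Then \eqref{eq:shares} is \eqref{eq:check} with $j=n_k$, so Lemma~\ref{lem:obstruction} applies.

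It remains to show that $X_{<0}$ and $X_{>0}$ are independent. The latter is a function of the free variables at positive times. The former is a function of the free variables at negative times and of the family $\mathcal R$ of first shares of the checks whose windows start before $0$ and contain $0$.

Condition on all free variables except the shares at time $0$. An origin $o$ contributes to $\mathcal R$ only if $0\in o+J_k$ for some $k\ge3$, and then only through its checks $k$ and $k-1$. By \eqref{eq:shares}, the first share of check $k$ is $R^{o,k}_0$ plus a constant. If check $k-1$ contributes, its first share is the free share $R_0^{o,k-1}$ plus a function of $R_0^{o,k}$. Different origins use different shares. So the members of $\mathcal R$ are conditionally independent and uniform. Hence $\mathcal R$ is independent of the free variables at non-zero times, and $X$ is $1$-dependent.
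\end{proof}

\end{document}
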